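\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\p{\partial}
\def\bPsi{{\bm\Psi}}
\def\argmin{\mathop{\rm argmin}}
\def\Div{\mathop{\rm div}}
\def\eps{\epsilon}

\title[Gradient Constraints without a Slater Condition]
{Optimal Control on a Square with Smooth Nonnegative Gradient Bounds:
Sharp Regularity without a Slater Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an elliptic distributed optimal control problem on the unit square
in which the gradient of the state is bounded above, componentwise, by a smooth
nonnegative vector field.  The field may vanish, so there may be no strictly
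feasible state and no Lagrange multiplier.  For a source term in $H^1$ we prove
that the optimal state belongs to $H^{5/2-\eps}$ for every $\eps>0$, and that a
cubic spline method on uniform grids converges with order $1/2-\eps$ in the
energy norm.  An example with $C^\infty$ data shows that neither exponent can be
increased beyond its limiting value and that $H^{5/2}$ regularity fails.  This
is in contrast with one dimension, where the optimal state is in $H^3$ whenever
the constraint is feasible.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Let $\O=(0,1)^2$, and denote the inner product and the norm of $L_2(\O)$ by
$(\cdot,\cdot)$ and $\|\cdot\|$.  Given $y_d\in L_2(\O)$ and $\beta>0$, we
consider the problem
\begin{equation}\label{eq:OCP}
 \text{find}\quad(\bar y,\bar u)=\argmin_{(y,u)}
 \frac12\big(\|y-y_d\|^2+\beta\|u\|^2\big),
\end{equation}
where $(y,u)\in H^1_0(\O)\times L_2(\O)$ is subject to
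\begin{alignat}{2}
 (\nabla y,\nabla z)&=(u+f,z)&\qquad&\forall\,z\in H^1_0(\O),\label{eq:PDE}\\
 \nabla y&\leq\bPsi&&\text{a.e. in $\O$}.\label{eq:Constraint}
\end{alignat}
Inequalities between vectors are understood componentwise.  Our standing
assumptions are
\begin{equation}\label{eq:Data}
 f\in H^1(\O),\qquad \bPsi=(\Psi_1,\Psi_2)\in[C^\infty(\bar\O)]^2,
 \qquad\bPsi\geq\bm0.
\end{equation}
We do not assume the Slater condition, which would require a state with
$\nabla y\leq\bPsi-(\delta,\delta)$ for some $\delta>0$.

\begin{remark}\label{rem:Literature}\rm
Control problems with bounds on the gradient of the state were investigated in
\cite{CF,DGH,OW,W}.  The standard approach uses a Slater point to obtain a
multiplier that is a measure, and fractional differentiability of the control
was derived from this multiplier in \cite{OW}.  For the constraint $y'\leq\psi$
on an interval $I$ with $\int_I\psi\,dx>0$, Brenner, Sung and Wollner proved
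$\bar y\in H^{5/2-\eps}(I)$ in \cite{BSW1}, and $\bar y\in H^3(I)$ for
$f\in H^1(I)$ and $\psi\in H^2(I)$ in \cite{BSW2}.  In \cite[Section~5]{BSW2}
they formulated \eqref{eq:OCP}--\eqref{eq:Constraint} on smooth or convex domains
in two and three dimensions, and left its regularity open.  They assumed only
that the constraint is feasible, with $\bPsi\geq\bm0$ as their example.
\end{remark}

The operator $A=-\Delta$ is an isomorphism from $V=H^2(\O)\cap H^1_0(\O)$ onto
$L_2(\O)$.  Eliminating the control $u=Ay-f$, we obtain
\begin{equation}\label{eq:ROCP}
 \bar y=\argmin_{y\in K}J(y),\qquad
 J(y)=\frac12\big(\|y-y_d\|^2+\beta\|Ay-f\|^2\big),
\end{equation}
where $K=\{y\in V:\nabla y\leq\bPsi\}$.  The closed convex set $K$ contains $0$,
so \eqref{eq:ROCP} has a unique solution.  It is characterized by the fourth
order variational inequality
\begin{equation}\label{eq:VI}
 (\bar y-y_d,y-\bar y)+\beta\big(A\bar y-f,A(y-\bar y)\big)\geq0
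 \qquad\forall\,y\in K.
\end{equation}

\begin{remark}\label{rem:Dichotomy}\rm
On an interval, a feasible problem either satisfies $\int_I\psi\,dx>0$ or has a
primitive of $\psi$ as its only feasible state \cite[Remark~1.3]{BSW2}.  The
optimal state belongs to $H^3(I)$ in both cases.  On a square there is a third
possibility: the constraint can determine the state along some curves and leave
it free elsewhere.
\end{remark}

This raises a question that cannot be seen in one dimension.  \emph{How much
regularity is due to feasibility, as opposed to strict feasibility?}  We show
that the answer, under \eqref{eq:Data}, is half a derivative:
\begin{equation}\label{eq:Main}
 (\bar y,\bar u)\in H^{\frac52-\eps}(\O)\times H^{\frac12-\eps}(\O)
 \qquad\forall\,\eps\in(0,1/2),
\end{equation}
with no condition on the zero sets of $\Psi_1$ and $\Psi_2$.  This is false for
$\eps=0$, even in the interior of $\O$ and for $C^\infty$ data.  In particular
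the $H^3$ theorem of \cite{BSW2} does not extend to two dimensions under the
hypotheses proposed there.  We are not aware of an earlier regularity result
beyond $H^2$ for \eqref{eq:OCP}--\eqref{eq:Constraint} that dispenses with strict
feasibility.

\begin{remark}\label{rem:Hypotheses}\rm
For smooth $\bPsi$ the sign condition can be replaced by the assumption that $K$
contains some $y_0\in C^\infty(\bar\O)$, since $y-y_0$ solves a problem with the
bound $\bPsi-\nabla y_0\geq\bm0$.  On the other hand, if we only know that
$\bPsi\in[H^2(\O)]^2$ and $K\neq\emptyset$, there may be no gain at all.  Take
$y_0=\sin(\pi x_1)\theta(x_2)$, where $\theta\in H^2_0(0,1)$ belongs to no
$H^{2+\eps}(0,1)$, and $\bPsi=(\p_1y_0,\|\p_2y_0\|_{L_\infty(\O)})$.  Then
$K=\{y_0\}$.
\end{remark}

The proof of \eqref{eq:Main} is a comparison of energies.  Smoothing a feasible
state at a scale $t$ violates the constraint slightly.  We show that such a
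violation can lower the minimum of $J$ by no more than $O(t^{1-\eps})$.

\begin{remark}\label{rem:Credit}\rm
Several of our tools are classical.  Testing a variational inequality with a
resolvent goes back to Brezis and Stampacchia \cite{BS}, and smoothing arguments
for fourth order obstacle problems go back to Frehse \cite{Frehse}.  Savar\'e
\cite{Savare} gained half a derivative from energy comparisons in Lipschitz
domains.  The functions $P$ and $Q$ of Section~\ref{sec:Paths} are extremal
subsolutions of Hamilton--Jacobi equations \cite{Lions}, and the zero set of $P+Q$
plays the role of the Aubry set in \cite{FS}.  The idea of controlling the
oscillation of smooth functions through their Taylor polynomials is Yomdin's
\cite{Yomdin}.
\end{remark}

In Section~\ref{sec:Paths} we use monotone paths to remove a violation of the
constraint.  The energy needed for this is estimated in
Section~\ref{sec:Regularity}, where \eqref{eq:Main} is proved.
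Section~\ref{sec:Discrete} treats a spline discretization, and
Section~\ref{sec:Example} contains the example that shows sharpness.
Section~\ref{sec:Conclusions} lists what remains open.  The constants $C$ depend
only on the data (and on $\eps$, $n$ or $s$ when these appear), and $d(x)$ is the
distance from $x$ to $\p\O$.

\section{Monotone Paths and Feasible States}\label{sec:Paths}
Let $\Gamma_-$ be the union of the closed left and bottom sides of $\O$, and
$\Gamma_+$ the union of the closed right and top sides.  A \emph{path} is a
Lipschitz map $\gamma:[0,1]\longrightarrow\bar\O$ with nondecreasing components,
and its \emph{cost} is
\[
 \int_\gamma\bPsi=\int_0^1\bPsi(\gamma(\tau))\cdot\gamma'(\tau)\,d\tau\geq0.
\]
If $w\in H^1(\O)\cap C(\bar\O)$ and $\nabla w\leq\bPsi$, then
\begin{equation}\label{eq:PathInequality}
 w(\gamma(1))-w(\gamma(0))\leq\int_\gamma\bPsi.
\end{equation}
This holds for horizontal and vertical segments by Fubini's theorem and
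continuity, and it passes to any path through inscribed staircases.

\subsection{Two Cost Functions}\label{subsec:PQ}
Let $P(x)$ be the least cost of a path from $\Gamma_-$ to $x$, and $Q(x)$ the
least cost of a path from $x$ to $\Gamma_+$.  The minima are attained by the
Arzel\`a--Ascoli theorem, since every path can be parametrized so that
$|\gamma_i'|\leq2$.  On an interval the sum of the corresponding functions is the
number $\int_I\psi\,dx$ in Remark~\ref{rem:Dichotomy}.

The map $x\mapsto(1,1)-x$ turns $Q$ into the function $P$ of another field that
satisfies \eqref{eq:Data}.  It therefore suffices to prove the next two lemmas
for $P$.

\begin{lemma}\label{lem:PQ}
The functions $P$ and $Q$ are nonnegative and Lipschitz on $\bar\O$.  We have
$P=0$ on $\Gamma_-$, $Q=0$ on $\Gamma_+$, $\nabla P\leq\bPsi$ and
$-\nabla Q\leq\bPsi$.  Moreover, for a.e. $x\in\O$,
\begin{equation}\label{eq:Glaeser}
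 |\nabla P(x)|+|\nabla Q(x)|\leq\frac{P(x)+Q(x)}{\rho}+C\rho
 \qquad\forall\,\rho\in(0,d(x)].
\end{equation}
\end{lemma}
\begin{proof}
A constant path shows that $P=0$ on $\Gamma_-$, and appending a segment to an
optimal path shows that $\p_iP\leq\Psi_i$ wherever $P$ is differentiable.  For a
path $\gamma$ from $\Gamma_-$ to $(1,1)$, let
\[
 m_\gamma(x)=\sum_{i=1}^2x_i\int_0^1
 \Psi_i(x_1\gamma_1,x_2\gamma_2)\gamma_i'\,d\tau .
\]
This is the cost of the path $(x_1\gamma_1,x_2\gamma_2)$.  If $x\notin\Gamma_-$,
every path from $\Gamma_-$ to $x$ is of this form.  If $x\in\Gamma_-$, then
$m_\gamma(x)=0$ when $\gamma$ is a suitable side of $\O$.  Hence
$P=\min_\gamma m_\gamma$ on $\bar\O$.

The functions $m_\gamma$ are nonnegative and uniformly bounded in $C^2(\bar\O)$,
so $P$ is Lipschitz.  If $P$ is differentiable at $x\in\O$ and
$P(x)=m_\gamma(x)$, then $\nabla P(x)=\nabla m_\gamma(x)$ and
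\[
 0\leq m_\gamma(x+\xi)\leq P(x)+\nabla P(x)\cdot\xi+C|\xi|^2
 \qquad\text{for }|\xi|\leq d(x).
\]
Minimizing over $|\xi|=\rho$ gives $|\nabla P(x)|\leq P(x)/\rho+C\rho$.
\end{proof}

\subsection{A Variation Estimate}\label{subsec:Variation}
The optimal paths can be complicated.  Nevertheless $\log P$ is nearly of bounded
variation, because the decrease of $P$ in the vertical direction is controlled by
a single horizontal segment.

\begin{lemma}\label{lem:Variation}
For every $\eps>0$ we have
\[
 \int_\O\Big(\frac{|\nabla P|}{P+\sigma}+\frac{|\nabla Q|}{Q+\sigma}\Big)dx
 \leq C\sigma^{-\eps}\qquad\forall\,\sigma\in(0,1].
\]
\end{lemma}
\begin{proof}
Fix a positive integer $n$ and put $\delta=\sigma^{1/n}$.  We first observe that
\begin{equation}\label{eq:OneD}
 \int_0^1\frac{|c'|}{|c|+\sigma}\,d\xi\leq C\delta^{-1}\log(2/\sigma),
\end{equation}
uniformly for $c$ in a bounded subset of $C^{n+1}[0,1]$.  Indeed, on an interval
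of length at most $\delta$ the Taylor polynomial $\tilde c$ of degree $n$
satisfies $|c-\tilde c|+|c'-\tilde c'|\leq C\sigma$.  The integrand is thus at
most $C+C|\tilde c'|/(|\tilde c|+\sigma)$ there.  The polynomial has at most $n$
intervals of monotonicity, and each contributes at most $C\log(2/\sigma)$.

Now let $P$ be differentiable at $x\in\O$, and let $\gamma$ be an optimal path
from $\Gamma_-$ to $x$.  The part of $\gamma$ at height $x_2$ is a segment
$[a,x_1]\times\{x_2\}$, possibly a point.  For $0<\eta<x_2$ the path
$\gamma^\eta=(\gamma_1,\min(\gamma_2,x_2-\eta))$ joins $\Gamma_-$ to
$(x_1,x_2-\eta)$.  Since $\Psi_2\geq0$, we have
\[
 P(x_1,x_2-\eta)-P(x)\leq\int_0^1
 \big[\Psi_1(\gamma^\eta)-\Psi_1(\gamma)\big]\gamma_1'\,d\tau.
\]
We divide by $\eta$ and let $\eta\downarrow0$.  By dominated convergence only the
last segment contributes, and hence
\begin{equation}\label{eq:OneSided}
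 (\p_2P(x))_-\leq\int_a^{x_1}|\p_2\Psi_1(\xi,x_2)|\,d\xi,
 \qquad\text{while}\qquad\int_a^{x_1}\Psi_1(\xi,x_2)\,d\xi\leq P(x).
\end{equation}
Here $w_-=\max(-w,0)$.

The points $\xi_j=x_1-j\delta$ divide $[a,x_1]$ into intervals
$I_j=[\xi_j-L_j,\xi_j]$ with $L_j\leq\delta$.  Let
$c_{jk}(x_2)=\p_1^k\Psi_1(\xi_j,x_2)$ for $0\leq k<n$.  We expand $\Psi_1$ and
$\p_2\Psi_1$ in the first variable at $\xi_j$, with remainders of order
$\delta^n=\sigma$.  The equivalence of norms for polynomials of degree less than
$n$, together with $\Psi_1\geq0$, yields
\[
 \sum_k(|c_{jk}|+\sigma)L_j^{k+1}\leq C\int_{I_j}\Psi_1\,d\xi+C\sigma
 \leq C(P(x)+\sigma),
\]
and we also have
\[
 \int_{I_j}|\p_2\Psi_1|\,d\xi\leq\sum_k|c_{jk}'|L_j^{k+1}+C\sigma L_j.
\]
Inserting these estimates into \eqref{eq:OneSided}, we find
\[
 \frac{(\p_2P(x))_-}{P(x)+\sigma}\leq C+C\sum_{0\leq j\leq x_1/\delta}\
 \sum_{k<n}\frac{|c_{jk}'(x_2)|}{|c_{jk}(x_2)|+\sigma}.
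\]
The right-hand side no longer depends on $\gamma$.  By \eqref{eq:OneD}, its
integral with respect to $x_2$ is at most $C\delta^{-2}\log(2/\sigma)$.  Since
$|w|=w+2w_-$ and
\[
 \int_0^1\frac{\p_2P}{P+\sigma}\,dx_2
 =\log\frac{P(x_1,1)+\sigma}{\sigma}\leq C\log(2/\sigma),
\]
we conclude that
$\int_\O|\p_2P|/(P+\sigma)\,dx\leq C\sigma^{-2/n}\log(2/\sigma)$.
The same argument applies to $\p_1P$, and we take $n>2/\eps$.
\end{proof}

\subsection{Removing a Violation of the Constraint}\label{subsec:Correction}
Let $g$ be a positive continuous function on $[0,1]$, and define
\begin{equation}\label{eq:Weights}
 \ell(x)=\int_0^{x_1}g\,d\xi+\int_0^{x_2}g\,d\xi,\quad\sigma=\ell(1,1),\quad
 S=P+Q+\sigma,\quad\omega=\frac\sigma S.
\end{equation}
Note that $0\leq\ell\leq\sigma$ and $0<\omega\leq1$.

\begin{lemma}\label{lem:Correction}
Let $y\in V$ satisfy $\nabla y\leq\bPsi+\nabla\ell$.  Then $|y|\leq S$, and there
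is a function $z\in H^1(\O)$ such that
\begin{equation}\label{eq:zFeasible}
 \nabla z\leq\bPsi\ \text{ in }\O,\qquad z\leq0\ \text{ on }\Gamma_-,\qquad
 z\geq0\ \text{ on }\Gamma_+,
\end{equation}
and
\begin{equation}\label{eq:zError}
 |y-z|\leq\sigma,\qquad
 \nabla(y-z)=\omega\nabla y+(1-\omega)\nabla\ell-\omega\bm G,
\end{equation}
where $|\bm G|\leq|\nabla P|+|\nabla Q|$.
\end{lemma}
\begin{proof}
We have $\nabla(y-\ell)\leq\bPsi$ in $\O$ and $-\sigma\leq y-\ell\leq0$ on $\p\O$.
Hence \eqref{eq:PathInequality} implies $-\sigma-Q\leq y-\ell\leq P$.  In
particular $|y|\leq S$, and
\[
 y-\ell=\alpha P-(1-\alpha)(Q+\sigma),\qquad\text{where}\quad
 \alpha=\frac{y-\ell+Q+\sigma}{S}\in H^1(\O)
\]
takes its values in $[0,1]$.  We set
\[
 z=\alpha P-(1-\alpha)Q\qquad\text{and}\qquad
 \bm G=\alpha\nabla P-(1-\alpha)\nabla Q.
\]
By Lemma~\ref{lem:PQ}, $z$ has the required signs on $\Gamma_\pm$ and
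$\bm G\leq\bPsi$.  Moreover $y-z=\ell-(1-\alpha)\sigma\in[-\sigma,\sigma]$.
Eliminating $\nabla\alpha$ from $\nabla(y-\ell)=S\nabla\alpha+\bm G$ and
$\nabla z=(S-\sigma)\nabla\alpha+\bm G$, we obtain
\[
 \nabla z=(1-\omega)\nabla(y-\ell)+\omega\bm G\leq\bPsi,
\]
which also gives the identity in \eqref{eq:zError}.
\end{proof}

\section{Regularity of the Optimal State}\label{sec:Regularity}
The eigenfunctions of $A$ are $\sin(j\pi x_1)\sin(k\pi x_2)$.  For $r\geq0$ the
norm $\|v\|_r=\|A^{r/2}v\|$ is therefore equivalent to the $H^r$ norm, on the
torus $\R^2/(2\mathbb{Z})^2$, of the extension of $v$ that is odd in each
variable.

\subsection{The Resolvent}\label{subsec:Resolvent}
For $0<t\leq1$, let $T_t=(I+t^2A)^{-1}$, and let the norm $[\,\cdot\,]_t$ on
$L_2(\O)$ be given by
\begin{equation}\label{eq:KFunctional}
 [v]_t^2=\big((I-T_t)v,v\big)
 =\min_{\phi\in H^1_0(\O)}\big(\|v-\phi\|^2+t^2\|\nabla\phi\|^2\big).
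\end{equation}
The minimum is attained at $\phi=T_tv$, and $[v]_t\leq\|v\|$.  Since the
eigenvalues of $T_t$ lie in $(0,1)$, the convexity of the square gives
\begin{equation}\label{eq:Convexity}
 \|T_tv_1-(I-T_t)v_2\|^2\leq\|v_1\|^2-[v_1]_t^2+[v_2]_t^2
 \qquad\forall\,v_1,v_2\in L_2(\O).
\end{equation}
From \eqref{eq:KFunctional} and Hardy's inequality
$\|\phi/d\|\leq C\|\nabla\phi\|$ on $H^1_0(\O)$ we obtain
\begin{equation}\label{eq:Hardy}
 \Big\|\frac{t}{d+t}\,v\Big\|\leq C[v]_t\qquad\forall\,v\in L_2(\O).
\end{equation}

Let $\chi=\min(1,d/t)$.  The layer $\{d<t\}$ has area at most $4t$, and
$\int_{\{d<t\}}f^2dx\leq Ct$ by the trace theorem on lines parallel to the sides.
Consequently
\begin{equation}\label{eq:fEstimates}
 \|(1-\chi)f\|^2\leq Ct,\qquad
 \|\nabla(\chi f)\|_{L_{4/3}(\O)}\leq Ct^{-\frac14},\qquad[f]_t^2\leq Ct.
\end{equation}
The second estimate uses H\"older's inequality on the layer, and the third uses
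$\phi=\chi f$ in \eqref{eq:KFunctional}.

Next we introduce relaxed constraints.  Let $M\geq1$ be a bound for
$|\Delta\Psi_i|$ and $|\p_i\Psi_i|$ on $\bar\O$ $(i=1,2)$, and let
\begin{align*}
 g_t(\xi)&=Mt^2+Mt\,\frac{\cosh((\xi-\frac12)/t)}{\sinh(1/(2t))},\\
 K_t&=\{y\in V:\ \p_iy\leq\Psi_i+g_t(x_i)\ \text{ for }i=1,2\}.
\end{align*}
Then $K\subset K_t$, $g_t-t^2g_t''=Mt^2$, $g_t'(1)=-g_t'(0)=M$, and
\begin{equation}\label{eq:gProperties}
 t^2+te^{-\min(\xi,1-\xi)/t}\leq g_t(\xi)\leq Ct,\qquad\int_0^1g_t\,d\xi=3Mt^2.
\end{equation}

\begin{lemma}\label{lem:Resolvent}
If $z\in H^1(\O)$ satisfies \eqref{eq:zFeasible}, then $T_tz\in K_t$.
\end{lemma}
\begin{proof}
By symmetry we only consider $p=\p_1w$, where $w=T_tz\in V$.  The function
$p\in H^1(\O)$ vanishes on the top and bottom sides.  Let $\varphi\in H^1(\O)$ be
nonnegative and vanish on these two sides.  The identity
$(\nabla p,\nabla\varphi)=(\Delta w,\p_1\varphi)$ holds when $w$ is an
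eigenfunction of $A$, and hence on all of $V$.  As $t^2\Delta w=w-z$, we have
\[
 t^2(\nabla p,\nabla\varphi)+(p,\varphi)
 =(\p_1z,\varphi)-\int_{\{x_1=1\}}z\varphi\,dx_2+\int_{\{x_1=0\}}z\varphi\,dx_2
 \leq(\Psi_1,\varphi).
\]
The function $\tilde p=\Psi_1+g_t(x_1)$ is positive, satisfies
$\tilde p-t^2\Delta\tilde p\geq\Psi_1$, and has a nonnegative outer normal
derivative on the left and right sides.  Therefore
$t^2(\nabla\tilde p,\nabla\varphi)+(\tilde p,\varphi)\geq(\Psi_1,\varphi)$.
The choice $\varphi=\max(p-\tilde p,0)$ shows that $p\leq\tilde p$.
\end{proof}

\subsection{An Energy Estimate}\label{subsec:Energy}
Throughout this subsection $0<t\leq1/2$ and $y\in K_{2t}$.  We use
\eqref{eq:Weights} with $g=g_{2t}$, so that $\sigma=24Mt^2$,
$\|\nabla\ell\|^2\leq Ct^3$ and $|y|\leq S$.  Let
\[
 \zeta=\chi^2\omega,\qquad W=\omega+\frac{t^2}{(d+t)^2},\qquad
 \kappa=\frac{|\nabla P|+|\nabla Q|}{S}+\frac1d.
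\]
The functions $\zeta$ and $W$ are Lipschitz, and
\begin{equation}\label{eq:WeightProperties}
 \zeta\leq W\leq2,\qquad|\nabla\zeta|\leq2\kappa\zeta,\qquad
 |\nabla W|\leq2\kappa W,\qquad t^2\chi^2\kappa^2\leq CW.
\end{equation}
The last inequality holds because $\chi/d=1/\max(d,t)$ and because
\eqref{eq:Glaeser}, with $\rho=\min(d,S^{1/2})$, gives
$\kappa\leq C(S^{-1/2}+d^{-1})$.

All errors will be measured by
\[
 E=t^2\int_\O\chi^2\kappa^2dx.
\]
We have $\chi\kappa\geq1/t$ on the layer $\{d<t\}$, whose area is at least $2t$,
and $\chi\kappa\leq C/t$ everywhere by \eqref{eq:WeightProperties}.  Hence
Lemma~\ref{lem:Variation} implies
\begin{equation}\label{eq:EBound}
 t\leq E\leq Ct\int_\O\chi\kappa\,dx\leq Ct^{1-\eps}.
\end{equation}

Let $v=Ay$ and $D^2=\int_\O\zeta v^2dx$.  The bound $|y|\leq S$ leads to the
following weighted interpolation inequalities.

\begin{lemma}\label{lem:Interpolation}
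The quantity $X=\int_\O\zeta^2\kappa^2W^{-1}|\nabla y|^2dx$ satisfies
\[
 X\leq CE^{\frac12}(D^2+E)^{\frac12},\qquad\text{and}\qquad
 \|\zeta\nabla y\|_{L_4(\O)}\leq Ct(D^2+E)^{\frac14}.
\]
\end{lemma}
\begin{proof}
The weight $m=\zeta^2/W$ is Lipschitz and vanishes on $\p\O$.  It satisfies
$m\leq\zeta$, $|\nabla m|\leq C\kappa m$ and
$|\nabla(m/S^2)|\leq C\kappa m/S^2$.  Put
\[
 H=\int_\O m|\nabla^2y|^2dx\qquad\text{and}\qquad
 Z=\int_\O\frac{m}{S^2}|\nabla y|^4dx.
\]
These integrals and $X=\int_\O m\kappa^2|\nabla y|^2dx$ are finite.  By
\eqref{eq:WeightProperties} we have
$mS^2\kappa^4=\sigma^2\chi^4\kappa^4/W\leq Ct^2\chi^2\kappa^2$, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:XZ}
 X\leq C(EZ)^{\frac12}.
\end{equation}
Integration by parts and $|y|\leq S$ give
\[
 Z=-\int_\O y\,\Div\Big(\frac m{S^2}|\nabla y|^2\nabla y\Big)dx
 \leq CZ^{\frac12}\big(H^{\frac12}+X^{\frac12}\big),
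\]
and so $Z\leq C(H+X)$.  Finally,
\[
 H=\int_\O m(\Delta y)^2dx
 +\int_\O\nabla m\cdot\big(\Delta y\nabla y-(\nabla^2y)\nabla y\big)dx
 \leq D^2+C(HX)^{\frac12},
\]
where the identity is checked for smooth $y$ and extended by density.  Thus
$Z\leq C(D^2+X)$, and \eqref{eq:XZ} yields $Z\leq C(D^2+E)$.  The lemma follows
from \eqref{eq:XZ} and $\|\zeta\nabla y\|_{L_4(\O)}^4\leq2\sigma^2Z$.
\end{proof}

\begin{proposition}\label{prop:Step}
If $0<t\leq1/2$, $y\in K_{2t}$ and $J(y)\leq J(0)$, then there exists $w\in K_t$
such that $J(w)\leq J(y)+Ct^{1-\eps}$.
\end{proposition}
\begin{proof}
We omit the subscript $t$ from $T_t$ and $[\,\cdot\,]_t$.  Let $z$ be the function
in Lemma~\ref{lem:Correction}, $e=y-z$ and $w=Tz$.  Then $w\in K_t$ by
Lemma~\ref{lem:Resolvent}.  The assumption $J(y)\leq J(0)$ implies $\|Ay\|\leq C$,
and hence
\[
 \|w-y\|\leq\|Te\|+t^2\|TAy\|\leq Ct^2.
\]
In view of \eqref{eq:EBound}, it only remains to prove
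\begin{equation}\label{eq:Goal}
 \|Aw-f\|^2\leq\|v-f\|^2+CE.
\end{equation}

We begin by splitting $e$.  By \eqref{eq:zError} we have
$\nabla(\chi^2e)=\zeta\nabla y+\bm r$, where
\[
 \bm r=\chi^2\big((1-\omega)\nabla\ell-\omega\bm G\big)+2\chi e\nabla\chi.
\]
Since $|\omega\bm G|\leq\sigma\kappa$ and $|e|\leq\sigma$, we have
$\|\bm r\|^2\leq C(t^3+t^2E)\leq Ct^2E$.  Let $\nabla\phi$, with
$\phi\in H^1_0(\O)$, be the $L_2$ projection of $\bm r$ onto $\nabla H^1_0(\O)$.
Set
\[
 e_1=\chi^2e-\phi\qquad\text{and}\qquad e_2=e-e_1=(1-\chi^2)e+\phi.
\]
Then $e_1\in H^1_0(\O)$ solves $-\Delta e_1=q$, where
\[
 q=-\Div(\zeta\nabla y)=\zeta v-b\in L_2(\O),\qquad b=\nabla\zeta\cdot\nabla y,
\]
and so $e_1\in V$.  By \eqref{eq:KFunctional},
$[e_2]^2\leq4t\sigma^2+t^2\|\bm r\|^2\leq Ct^4E$.  Since $AT=t^{-2}(I-T)$, we can
write
\[
 Aw-f=T(v-q-f)-(I-T)(f+t^{-2}e_2).
\]
Therefore \eqref{eq:Convexity} and \eqref{eq:fEstimates} imply
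\[
 \|Aw-f\|^2\leq\|v-q-f\|^2-[v-q-f]^2+CE.
\]
As $0\leq\zeta\leq1$, we also have
\begin{align*}
 \|v-q-f\|^2-\|v-f\|^2
 &=\int_\O\big((\zeta^2-2\zeta)v^2+2(1-\zeta)vb+b^2\big)dx+2(f,q)\\
 &\leq-D^2+2\int_\O|vb|\,dx+\|b\|^2+2(f,q).
\end{align*}
With $R^2=D^2+[v-q-f]^2+E$, the last two estimates give
\begin{equation}\label{eq:Balance}
 \|Aw-f\|^2-\|v-f\|^2\leq CE-R^2+2\int_\O|vb|\,dx+\|b\|^2+2(f,q).
\end{equation}

We claim that each of the last three terms is at most $CE^{1/4}R^{3/2}$.  Note
that $t\leq E\leq R^2$.  By \eqref{eq:WeightProperties} and
Lemma~\ref{lem:Interpolation},
\[
 \|b\|^2\leq8X\leq CE^{\frac12}R\leq CE^{\frac14}R^{\frac32}.
\]
In particular $\|q\|\leq D+\|b\|\leq CR$, and hence
$[v]\leq[v-q-f]+\|q\|+[f]\leq CR$.  Considering the cases $d\geq t$ and $d<t$
separately, we see that $W\leq\zeta+5t^2/(d+t)^2$.  Thus
$\int_\O Wv^2dx\leq CR^2$ by \eqref{eq:Hardy}, and
\[
 \int_\O|vb|\,dx\leq2X^{\frac12}\Big(\int_\O Wv^2dx\Big)^{\frac12}
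 \leq CE^{\frac14}R^{\frac32}.
\]
Finally, by \eqref{eq:fEstimates} and Lemma~\ref{lem:Interpolation},
\[
 (f,q)=\big((1-\chi)f,q\big)+\big(\nabla(\chi f),\zeta\nabla y\big)
 \leq C\big(t^{\frac12}R+t^{\frac34}R^{\frac12}\big)
 \leq CE^{\frac14}R^{\frac32}.
\]
Young's inequality now turns \eqref{eq:Balance} into \eqref{eq:Goal}.
\end{proof}

\subsection{Stability and Regularity}\label{subsec:Main}
The next estimate takes the place of a Lagrange multiplier.

\begin{theorem}\label{thm:Stability}
Under the assumptions in \eqref{eq:Data}, we have, for every $\eps\in(0,1)$,
\[
 J(y)\geq J(\bar y)-Ct^{1-\eps}\qquad\forall\,y\in K_t,\quad0<t\leq1.
\]
\end{theorem}
\begin{proof}
Let $y_t$ minimize $J$ over $K_t$.  Then $J(y_t)\leq J(0)$, and repeated use of
Proposition~\ref{prop:Step} gives
\[
 J(y_{2^{-k}t})\leq J(y_t)+C\sum_{j=1}^k(2^{-j}t)^{1-\eps}
 \leq J(y_t)+Ct^{1-\eps}\qquad\forall\,k\geq1.
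\]
The sequence $y_{2^{-k}t}$ is bounded in $V$, and its weak limit points belong to
$K$ by \eqref{eq:gProperties}.  The theorem follows from the weak lower
semicontinuity of $J$.
\end{proof}

\begin{theorem}\label{thm:Regularity}
Under the assumptions in \eqref{eq:Data}, the norms $\|\bar y\|_{2+s}$ and
$\|\bar u\|_s$ are finite for every $s\in(0,1/2)$.  In particular the solution of
\eqref{eq:OCP}--\eqref{eq:Constraint} belongs to $H^{2+s}(\O)\times H^s(\O)$.
\end{theorem}
\begin{proof}
We have $AT_t\bar y-f=T_t\bar u-(I-T_t)f$ and $\|T_t\bar y-\bar y\|\leq Ct^2$.
Hence \eqref{eq:Convexity} and \eqref{eq:fEstimates} imply
\[
 J(T_t\bar y)\leq J(\bar y)-\frac\beta2[\bar u]_t^2+Ct.
\]
On the other hand $T_t\bar y\in K_t$ by Lemma~\ref{lem:Resolvent}, so
Theorem~\ref{thm:Stability} bounds the left-hand side from below.  We conclude
that
\[
 [\bar u]_t^2+[A\bar y]_t^2\leq Ct^{1-\eps}\qquad\text{for }0<t\leq1,
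\]
where we have also used $A\bar y=\bar u+f$ and \eqref{eq:fEstimates}.  For every
eigenvalue $\lambda$ of $A$,
\[
 \lambda^s\leq C\int_0^1\frac{t^2\lambda}{1+t^2\lambda}\,\frac{dt}{t^{1+2s}},
\]
and therefore $\|v\|_s^2\leq C\int_0^1[v]_t^2\,t^{-1-2s}dt$ for all
$v\in L_2(\O)$.  This integral is finite for $v=\bar u$ and $v=A\bar y$, as we
see by taking $\eps<1-2s$.
\end{proof}

\begin{remark}\rm
Let $\bar y^\delta$ be the optimal state for the bound $\bPsi+(\delta,\delta)$,
where $0<\delta\leq1$.  Then $\bar y^\delta\in K_{\sqrt\delta}$, and $\bar y$ is
feasible for the relaxed problem.  Theorem~\ref{thm:Stability} and the strong
convexity of $J$ yield
$\|\bar y-\bar y^\delta\|_{H^2(\O)}\leq C\delta^{1/4-\eps}$.
\end{remark}

\section{The Discrete Problem}\label{sec:Discrete}
Let $h=1/N$ with $N\geq4$.  Denote by $B_j$ the uniform cubic B-spline centered at
$jh$, and by $\tilde B_j$ the uniform quadratic B-spline centered at
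$(j+\frac12)h$, normalized so that each family sums to $1$ (cf. \cite{deBoor}).
The space $V_h\subset V$ consists of the functions
\[
 y_h(x)=\sum_{j,k\in\mathbb{Z}}c_{jk}B_j(x_1)B_k(x_2)
\]
whose coefficients are odd about $0$ and about $N$ in each index.  We regard
$c_{jk}$ as the value $c(p)$ at the grid point $p=(jh,kh)$.  The set $K_h$
consists of the $y_h\in V_h$ such that
\begin{equation}\label{eq:KhDef}
 c(p')-c(p)\leq\int_{[p,p']}\bPsi
\end{equation}
for every edge $[p,p']$ of the grid in $\bar\O$, oriented upward or to the right.
(The subscript $h$ always refers to this discrete set.)  The discrete problem is
the quadratic program
\begin{equation}\label{eq:Discrete}
 \bar y_h=\argmin_{y_h\in K_h}J(y_h),\qquad\bar u_h=A\bar y_h-f.
\end{equation}
It has a unique solution because $0\in K_h$.

\subsection{Consistency of the Constraints}
The discrete states need not be feasible, but their violation is of the kind
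covered by Theorem~\ref{thm:Stability}.

\begin{lemma}\label{lem:Inclusion}
There is a constant $C_*\geq1$ such that every $y_h\in K_h$ belongs to $K_t$ for
$t=C_*h$, provided $t\leq1$.
\end{lemma}
\begin{proof}
Let $p_{jk}=(c_{j+1,k}-c_{jk})/h$.  Then
$\p_1y_h=\sum p_{jk}\tilde B_j(x_1)B_k(x_2)$, and the symmetries of the
coefficients allow us to write
\[
 \p_1y_h=\sum_{j=0}^{N-1}\sum_{k=0}^Np_{jk}\,b^e_j(x_1)b^o_k(x_2)
 \qquad\text{on }\O.
\]
Here $b^e_j=\tilde B_j$ and $b^o_k=B_k$, except that
\begin{alignat*}{3}
 b^e_0&=\tilde B_0+\tilde B_{-1},&\quad b^o_1&=B_1-B_{-1},&\quad
 b^o_0&=B_0+2B_{-1},\\
 b^e_{N-1}&=\tilde B_{N-1}+\tilde B_N,&\quad b^o_{N-1}&=B_{N-1}-B_{N+1},&\quad
 b^o_N&=B_N+2B_{N+1}.
\end{alignat*}
We are free to choose $b^o_0$ and $b^o_N$ in this way because $p_{j0}=p_{jN}=0$.

Attach the weight $b^e_j(x_1)b^o_k(x_2)$ to the point $((j+\frac12)h,kh)$.  For
$x\in\O$ these weights are nonnegative, sum to $1$, and vanish at points farther
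than $Ch$ from $x$.  Since B-splines reproduce linear functions, the barycenter is
\[
 \big(x_1+h\tilde B_{-1}(x_1)-h\tilde B_N(x_1),\,x_2\big),
\]
which equals $x$ if $h\leq x_1\leq1-h$.  By \eqref{eq:KhDef} we have
$p_{jk}\leq\Psi_1((j+\frac12)h,kh)+Ch^2$.  Taylor's theorem at $x$ now gives
$\p_1y_h\leq\Psi_1+Ch^2$ if $h\leq x_1\leq1-h$, and $\p_1y_h\leq\Psi_1+Ch$
otherwise.  The derivative $\p_2y_h$ is treated in the same way, and the lemma
follows from \eqref{eq:gProperties}.
\end{proof}

\subsection{An Error Estimate}
For $y\in V$, let $\Pi_hy\in V_h$ be Schoenberg's approximation, whose
coefficients are the grid values of the odd periodic extension of $y$.  It maps
$K$ into $K_h$ by \eqref{eq:PathInequality}.  On $\R^2$ this operator is local,
reproduces affine functions, and reproduces quadratic polynomials up to an
additive constant.  The Bramble--Hilbert lemma \cite{BScott}, applied to the
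extension, therefore gives
\[
 \|y-\Pi_hy\|_2\leq C\|y\|_2\quad\text{and}\quad
 \|y-\Pi_hy\|_1+h\|y-\Pi_hy\|_2\leq Ch^2\|y\|_3.
\]
By interpolation in the scale $\|\cdot\|_r$, we have
\begin{equation}\label{eq:Pih}
 \|y-\Pi_hy\|_{2-s}+h^s\|y-\Pi_hy\|_2\leq Ch^{2s}\|y\|_{2+s}
 \qquad\text{for }0\leq s\leq1.
\end{equation}

\begin{theorem}\label{thm:Error}
If \eqref{eq:Data} holds, then for every $s\in(0,1/2)$ the solution of
\eqref{eq:Discrete} satisfies
\[
 \|\bar y-\bar y_h\|_{H^2(\O)}+\|\bar u-\bar u_h\|\leq Ch^s.
\]
\end{theorem}
\begin{proof}
Since $J(\bar y_h)\leq J(0)$, we may assume that $t=C_*h\leq1$.  Let
$\eta=\Pi_h\bar y-\bar y$.  Theorem~\ref{thm:Regularity} and \eqref{eq:Pih} imply
\begin{align*}
 J(\bar y_h)-J(\bar y)&\leq J(\Pi_h\bar y)-J(\bar y)\\
 &\leq\|\bar y-y_d\|\|\eta\|+\beta\|\bar u\|_s\|\eta\|_{2-s}+C\|\eta\|_2^2
 \leq Ch^{2s}.
\end{align*}
By Lemma~\ref{lem:Inclusion}, the midpoint of $\bar y$ and $\bar y_h$ belongs to
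$K_t$.  Applying Theorem~\ref{thm:Stability} with $\eps=1-2s$, we find
\[
 \frac\beta8\|A(\bar y-\bar y_h)\|^2
 \leq\frac{J(\bar y)+J(\bar y_h)}2-J\Big(\frac{\bar y+\bar y_h}2\Big)
 \leq Ch^{2s}.\qedhere
\]
\end{proof}

\section{An Example}\label{sec:Example}
We construct a problem in which the constraint clamps the state along an interior
line.  Let $\beta=1$, $f=0$ and
\[
 \bPsi(x)=\big((x_2-\tfrac12)^2,\,1\big).
\]
Let $L=(d^2/d\xi^2-\pi^2)^2+1$, and let $\theta_0$ solve $L\theta_0=0$ with
\[
 \theta_0(\tfrac12)=\theta_0'(\tfrac12)=\theta_0'''(\tfrac12)=0
 \qquad\text{and}\qquad\theta_0''(\tfrac12)=1.
\]
Let $\theta=0$ on $[0,\frac12]$.  On $[\frac12,1]$, let $\theta$ be the product of
$\theta_0$ and a smooth cutoff that equals $1$ near $\frac12$ and $0$ near $1$.
Then $\theta\in H^2_0(0,1)$ and $|\theta(\xi)|\leq C(\xi-\frac12)^2$.  Hence, for a
sufficiently small $c>0$, the function
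\begin{equation}\label{eq:Exact}
 \bar y(x)=c\sin(\pi x_1)\theta(x_2)
\end{equation}
belongs to $K$ and satisfies $\p_2\bar y<1$ on $\bar\O$.  Finally we put
$y_d=c\sin(\pi x_1)(L\theta)(x_2)$ for $x_2\neq\frac12$.  This function vanishes
near the line $x_2=\frac12$, so $y_d\in C^\infty(\bar\O)$.

\begin{theorem}\label{thm:Example}
For these data the optimal state is given by \eqref{eq:Exact}.  Moreover:
\begin{enumerate}
\item[\rm(i)] $\bar y\notin H^{5/2}_{\rm loc}(\O)$ and
 $\bar u\notin H^{1/2}_{\rm loc}(\O)$.
\item[\rm(ii)] There are no finite Borel measures $\mu_i$, supported on the active
 sets $\{x\in\bar\O:\p_i\bar y=\Psi_i\}$, such that
 \[
  J'(\bar y)z+\sum_{i=1}^2\int_{\bar\O}\p_iz\,d\mu_i=0
  \qquad\forall\,z\in V\cap C^\infty(\bar\O).
 \]
\item[\rm(iii)] There is a constant $c_0>0$ such that
 $\|\bar u-\bar u_h\|\geq c_0h^{1/2}$ for all sufficiently small $h$.
\end{enumerate}
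\end{theorem}
\begin{proof}
Green's formula on the upper half of $\O$ gives, for all $z\in V$,
\begin{equation}\label{eq:Dipole}
 J'(\bar y)z=(\bar y-y_d,z)+(\Delta\bar y,\Delta z)
 =-c\int_0^1\sin(\pi x_1)\,\p_2z(x_1,\tfrac12)\,dx_1.
\end{equation}
If $y\in K$, then integrating $\p_1y\leq(x_2-\frac12)^2$ from the left and right
sides shows that $|y|\leq(x_2-\frac12)^2$.  The function
$\xi\mapsto\int_0^1\sin(\pi x_1)y(x_1,\xi)\,dx_1$ belongs to
$H^2(0,1)\subset C^1[0,1]$, so its derivative vanishes at $\frac12$.  Thus
$J'(\bar y)y=0$ for every $y\in K$, and $\bar y$ satisfies \eqref{eq:VI}.

The functions $\p_2^2\bar y$ and $-\bar u$ are smooth up to the line
$x_2=\frac12$ from both sides, and they jump by $c\sin(\pi x_1)$ across it.  This
proves (i).

In (ii) we must have $\mu_2=0$.  For $z=\sin(\pi x_1)\sin(2n\pi x_2)$ the integral
$\int\p_1z\,d\mu_1$ is bounded independently of $n$, whereas
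$|J'(\bar y)z|=cn\pi$ by \eqref{eq:Dipole}.  This is a contradiction.

For (iii), the sine expansion shows that
$\|\bar u-\bar u_h\|\geq\|\p_2^2(\bar y-\bar y_h)\|$.  For fixed $x_1$, the
function $\p_2^2\bar y_h$ is continuous and piecewise linear in $x_2$.  On
$(\frac12-h,\frac12+h)$, the $L_2$ distance from such functions to the unit step
at $\frac12$ is a positive multiple of $h^{1/2}$.  By scaling, the multiple
depends only on the parity of $N$.  Since $\theta''$ differs from this step by
$O(h)$ on that interval, (iii) follows by integrating in $x_1$.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
On a square, a smooth nonnegative bound on the gradient guarantees that the
optimal state is in $H^r$ for every $r<5/2$, and for no larger range of $r$.  The
exponent $5/2$ also appears in the one dimensional result of \cite{BSW1}, where
it comes from the regularity of a multiplier.  Here it persists in problems that
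have no multiplier.

Our proof uses the geometry in two places.  Lemma~\ref{lem:Resolvent} relies on
the fact that, on a square, the vector Laplacian with the boundary conditions of
\cite[Section~5]{BSW2} separates into scalar operators that obey a maximum
principle.  We have no substitute for this on a domain with a curved boundary.
Lemma~\ref{lem:Variation} relies on the fact that a planar path at constant height
is a segment.  In a cube such a path is an arbitrary monotone planar curve, and we
do not know whether \eqref{eq:Main} holds there.  The example does carry over to
the cube: multiply $\bar y$ and $y_d$ by $\sin(\pi x_3)$, replace $\pi^2$ by
$2\pi^2$ in $L$, and take $\Psi_3=1$.

Two questions remain on the square itself.  Does \eqref{eq:Main} hold for
nonnegative bounds that only belong to $H^2(\O)$?  And does it hold for every
smooth bound with $K\neq\emptyset$, even if $K$ contains no smooth state?

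\end{document}
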